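\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\bigabs}[1]{\big\lvert #1\big\rvert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Rem}{\mathsf{Rem}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
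\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\begin{document}

\title[The distribution of Ridgeless interpolators: a short proof]
{A Short Proof of the Distributional Characterization of Ridgeless Least Squares Interpolators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{interpolation method, Lasry--Lions regularization, minimum norm interpolator, ridge regression, universality}
\subjclass[2020]{60B20, 62E17, 62J07}

\begin{abstract}
Han and Xu showed that in proportional dimensions the Ridge estimator is close in distribution to a Ridge estimator in a Gaussian sequence model. Their result holds for every Lipschitz test function, for Gaussian and sub-gaussian designs, and uniformly in the regularization down to the minimum norm interpolator. Its proof rests on the convex Gaussian min-max theorem, two comparison inequalities for optimal values, and the anisotropic local law.

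This paper gives a short proof of the full result that uses none of these tools. The estimator and its sequence model counterpart solve two linear systems, and we differentiate along a path joining them. One estimate for the derivative, valid for both kinds of design, controls in turn the order parameters, the delocalization of the solution, and the test function. For sub-gaussian designs, the probability bound for the estimator improves from $\epsilon^{-13}n^{-1/6+3\vartheta}$ to $\epsilon^{-4}n^{-1/4}$.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}

Let $Y=X\mu_0+\xi$ be a linear model with design $X\in\R^{m\times n}$, signal $\mu_0\in\R^n$ and noise $\xi\in\R^m$. The rows of $X$ are independent and centered with covariance $\Sigma$, the errors have variance $\sigma_\xi^2$, and $\phi\equiv m/n$ is of constant order. For $\eta>0$, the \emph{Ridge estimator} and its scaled residual are
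\begin{align*}
\hat\mu_\eta\equiv\argmin_{\mu\in\R^n}\Big\{\frac{1}{2n}\norm{Y-X\mu}^2+\frac\eta2\norm{\mu}^2\Big\},
\qquad \hat r_\eta\equiv\frac{Y-X\hat\mu_\eta}{\sqrt n}.
\end{align*}
When $m<n$ we also allow $\eta=0$. This gives the \emph{Ridgeless interpolator} $\hat\mu_0\equiv(X^\top X)^-X^\top Y$, where $A^-$ denotes the pseudo-inverse.

The $\ell_2$ risks of these estimators can be computed by random matrix theory \cite{DW18,HMRT22,CM24}. Han and Xu \cite{HX23} went further and determined their distribution. The goal of this paper is a short proof of that result, with no additional assumption and no loss in the bounds.

\subsection{Distribution of Ridge(less) estimators}

Suppose one observes $\Sigma^{1/2}\mu_0+\gamma g/\sqrt n$ with $g\sim\mathcal N(0,I_n)$. In this \emph{Gaussian sequence model}, Ridge regression with regularization $\tau$ returns
\begin{align*}
\hat\mu^{\mathsf{seq}}(\gamma;\tau)\equiv(\Sigma+\tau I_n)^{-1}\Sigma^{1/2}\big(\Sigma^{1/2}\mu_0+\gamma g/\sqrt n\big).
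\end{align*}
Let $(\gamma_{\eta,\ast},\tau_{\eta,\ast})$ solve the fixed point equation \eqref{eqn:fpe} below. The main result of \cite{HX23} says that for each $1$-Lipschitz $\mathsf g:\R^n\to\R$, with high probability,
\begin{align}\label{eqn:informal}
\sup_\eta\bigabs{\mathsf g(\hat\mu_\eta)-\E\mathsf g\big(\hat\mu^{\mathsf{seq}}(\gamma_{\eta,\ast};\tau_{\eta,\ast})\big)}\approx0,
\end{align}
and that a similar statement holds for $\hat r_\eta$. It consists of one theorem for Gaussian designs and one for sub-gaussian designs, stated below as Theorems \ref{thm:gaussian} and \ref{thm:universality}.

\subsection{What is simplified}

The original proof \cite[Sections 6--9]{HX23}, the only one known to us, takes about thirty-five pages. For Gaussian designs it applies the convex Gaussian min-max theorem, brackets the auxiliary problem between strongly convex surrogates, and proves stability of a sample version of \eqref{eqn:fpe}. The residual needs a second, dual argument. Both conclusions are then carried to other designs by two comparison inequalities of \cite{HS23}, whose use requires sup-norm bounds taken from the anisotropic local law \cite{KY17}.

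Here we never consider the value of an optimization problem. The estimator and the residual together solve one linear system, and their sequence model versions solve another. We join the two systems by a path and bound the derivative of an expectation along it (Lemma \ref{lem:bounds}). This treats the estimator and the residual, and Gaussian and non-Gaussian designs, in a single computation. Three observations complete the proof.
\begin{enumerate}
\item For a non-Gaussian design, the only delocalization needed is a bound on a cubed $\ell_3$ norm. This is essentially a smooth test function, so the same computation bounds it.
\item A Lipschitz function on $\R^n$ can be approximated, to any fixed accuracy, by a function with second derivative $\mathcal O(1)$ and third derivative $\mathcal O(\sqrt n)$. This is enough smoothness for the computation.
\item The systems on the path are uniformly invertible even at $\eta=0$. Uniformity in $\eta$ is inherited from the estimator, so no stability theory for \eqref{eqn:fpe} is required.
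\end{enumerate}
The only random matrix theorem we use is the lower bound on the smallest singular value of a rectangular matrix, which the original proof uses as well.

\subsection{Further literature}

\subsubsection{Relation to interpolation methods}
Characterizations of the type \eqref{eqn:informal} were obtained earlier for the Lasso by the min-max method \cite{MM21,CMW23}. The path we use instead is not new. Trading a random interaction for a Gaussian field is Guerra's interpolation \cite{Gue01}, and closing the estimate by a differential inequality is a standard device for spin glasses at high temperature \cite[Chapter 1]{Tal11}. Trading a random matrix for a deterministic shift of its resolvent is the method of characteristics; see \cite{vSW19}, and \cite{CM24} for a discrete version in Ridge regression.

The closest work is that of Bosch \cite{Bos26}. His `frozen path' combines the Gaussian field with the deterministic shift, and he controls the order parameters by Gaussian integration by parts and Gr\"onwall's inequality. For a Gaussian design and $\eta$ bounded away from zero, our Sections \ref{sec:derivative} and \ref{sec:smooth} are in essence the quadratic case of that argument, and we claim no novelty for them in that case. His comparison theorem concerns row-separable, strongly convex--concave problems with an isotropic Gaussian design. It transfers smooth observables and empirical laws of coordinates, and it does not address universality.

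Zhang, Louart, Tiomoko and Liao \cite{ZLTL26} use a related path, along which observations are deleted at random. They allow non-Gaussian data satisfying a Poincar\'e inequality, assume a loss of bounded slope, and identify asymptotically the mean, the prediction variance and the law of a test score. What the present paper adds to these works is the third order estimate in Lemma \ref{lem:bounds} and the observations (1)--(3), which take the method to the full statement of \cite{HX23}.

\subsubsection{Relation to normal approximation}
Non-Gaussian entries are handled by the zero bias transformation of Goldstein and Reinert \cite{GR97}. The approximation in (2) composes two known operations: the regularization of Lasry and Lions \cite{LL86}, and the Gaussian convolution customary in Stein's method (see, e.g., \cite[Section 4.2]{Rai18}). The primal-dual form of the estimator and the elementary bounds in Proposition \ref{prop:fpe} follow \cite{HX23}; we prove what we use.

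\subsection{Organization}
Section \ref{sec:results} states the theorems. Section \ref{sec:outline} lists the cited tools, defines the path and outlines the argument. Section \ref{sec:prelim} contains preliminary estimates, and Section \ref{sec:comparison} the comparison itself. The two theorems are deduced in Sections \ref{sec:gaussian} and \ref{sec:universality}.

\subsection{Notation}
We write $\norm{\cdot}_p$ for the $\ell_p$ norm, $\norm{\cdot}\equiv\norm{\cdot}_2$, and $B_n(1)$ for the Euclidean unit ball of $\R^n$. The operator norm of a matrix or multilinear form is $\norm{\cdot}_\op$, and the Frobenius norm is $\norm{\cdot}_F$. Let $\mathcal H_\Sigma\equiv\tr(\Sigma^{-1})/n$. The symbols $\Prob^\xi,\E^\xi$ mean that $\xi$ is held fixed. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on the parameter $K$ and the sub-gaussian bound introduced below.

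\section{Distribution of Ridge(less) estimators}\label{sec:results}

\subsection{Some definitions}
Fix $K\geq1$. The range of the regularization is
\begin{align*}
\Xi_K\equiv[\eta_0,K],\qquad\eta_0\equiv K^{-1}\ind_{\phi^{-1}<1+1/K}.
\end{align*}
The deviation of the empirical noise level is $d_\xi\equiv\bigabs{\norm{\xi}^2/m-\sigma_\xi^2}$.

\subsection{Working assumptions}

\begin{assumption}\label{assump:design}
$X=Z\Sigma^{1/2}$ with $\Sigma$ positive definite. The entries of $Z$ are independent, with mean zero, variance one, and $\psi_2$ norms bounded by a fixed constant. We write $Z=G$ when they are standard normal.
\end{assumption}

\begin{assumption}\label{assump:noise}
The noise $\xi$ is independent of $Z$. The entries of $\xi/\sigma_\xi$ are i.i.d., with mean zero, variance one, and $\psi_2$ norm bounded by a fixed constant.
\end{assumption}

\begin{assumption}\label{assump:K}
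$\phi^{-1},\sigma_\xi^2\in[1/K,K]$ and $\norm{\Sigma}_\op\vee\mathcal H_\Sigma\leq K$.
\end{assumption}

\subsection{The fixed point equation}
The effective noise and regularization are determined by
\begin{align}\label{eqn:fpe}
\begin{cases}
\phi\gamma^2=\sigma_\xi^2+\E\norm{\Sigma^{1/2}(\hat\mu^{\mathsf{seq}}(\gamma;\tau)-\mu_0)}^2,\\
\phi-\eta/\tau=n^{-1}\tr\big((\Sigma+\tau I_n)^{-1}\Sigma\big).
\end{cases}
\end{align}
We need only the following facts about this system.

\begin{proposition}\label{prop:fpe}
Under Assumption \ref{assump:K}, for $\mu_0\in B_n(1)$ and $\eta\in\Xi_K$, the system \eqref{eqn:fpe} has exactly one solution $(\gamma_{\eta,\ast},\tau_{\eta,\ast})$ in $(0,\infty)^2$. It satisfies $\tau_{\eta,\ast}\asymp1$ and $\gamma_{\eta,\ast}\lesssim1$, and $\tau_{\eta,\ast}$ does not depend on $\mu_0$.
\end{proposition}

\subsection{Distribution of Ridge(less) estimators}
Let $g\sim\mathcal N(0,I_n)$ and $h\sim\mathcal N(0,I_m)$ be independent of each other and of $(Z,\xi)$. Put
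\begin{align*}
\mu_{\eta,\ast}\equiv\hat\mu^{\mathsf{seq}}(\gamma_{\eta,\ast};\tau_{\eta,\ast}),\qquad
r_{\eta,\ast}\equiv\frac{\eta}{\phi\tau_{\eta,\ast}\sqrt n}\Big(\xi-\sqrt{\phi\gamma_{\eta,\ast}^2-\sigma_\xi^2}\cdot h\Big).
\end{align*}
In both theorems, $\mathsf g:\R^n\to\R$ and $\mathsf h:\R^m\to\R$ are arbitrary $1$-Lipschitz functions, and $\mathsf h$ may depend on $\xi$.

\begin{theorem}\label{thm:gaussian}
Let Assumptions \ref{assump:design}--\ref{assump:K} hold with $Z=G$. There is $C=C(K)$ such that for all $\mu_0\in B_n(1)$ and $\epsilon\in(0,1/2]$:
\begin{enumerate}
\item $\Prob\big(\sup_{\eta\in\Xi_K}\abs{\mathsf g(\hat\mu_\eta)-\E\mathsf g(\mu_{\eta,\ast})}\geq\epsilon\big)\leq Ce^{-n\epsilon^4/C}$.
\item For every $\xi\in\R^m$ with $d_\xi\leq\epsilon^2/C$,
\begin{align*}
\Prob^\xi\Big(\sup_{\eta\in\Xi_K}\abs{\mathsf h(\hat r_\eta)-\E^\xi\mathsf h(r_{\eta,\ast})}\geq\epsilon\Big)\leq Ce^{-n\epsilon^4/C}.
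\end{align*}
\end{enumerate}
\end{theorem}

For general designs we use the same sets of signals and noise vectors as \cite[Proposition 9.3]{HX23}. Given $\vartheta>0$ and $C_0\geq1$, they are
\begin{align*}
\mathcal U_\vartheta&\equiv\Big\{\mu_0\in B_n(1):\sup_{\eta\in\Xi_K}\norm{\Sigma^{1/2}(\E\mu_{\eta,\ast}-\mu_0)}_\infty\leq C_0n^{-1/2+\vartheta}\Big\},\\
\mathcal E_\vartheta&\equiv\big\{\xi\in\R^m:\norm{\xi}_\infty\leq C_0n^\vartheta,\ d_\xi\leq C_0n^{-1/2+\vartheta}\big\}.
\end{align*}

\begin{theorem}\label{thm:universality}
Let Assumptions \ref{assump:design}--\ref{assump:K} hold, and let $\norm{\Sigma^{-1}}_\op\leq K$. Fix $\vartheta\in(0,1/4]$ and $C_0\geq1$. There is $C=C(K,\vartheta,C_0)$ such that
\begin{align}\label{ineq:volume}
\min\big\{\vol(\mathcal U_\vartheta)/\vol(B_n(1)),\ \Prob(\xi\in\mathcal E_\vartheta)\big\}\geq1-Ce^{-n^{2\vartheta}/C},
\end{align}
and for all $\mu_0\in\mathcal U_\vartheta$ and $\epsilon\in(0,1/2]$:
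\begin{enumerate}
\item $\Prob\big(\sup_{\eta\in\Xi_K}\abs{\mathsf g(\hat\mu_\eta)-\E\mathsf g(\mu_{\eta,\ast})}\geq\epsilon\big)\leq C\epsilon^{-4}n^{-1/4}$.
\item For every $\xi\in\mathcal E_\vartheta$,
\begin{align*}
\Prob^\xi\Big(\sup_{\eta\in\Xi_K}\abs{\mathsf h(\hat r_\eta)-\E^\xi\mathsf h(r_{\eta,\ast})}\geq\epsilon\Big)\leq C\epsilon^{-4}n^{-1/4}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
These statements contain \cite[Theorems 2.2 and 2.3]{HX23}. The hypotheses are the same, since $\mathcal H_\Sigma\leq\norm{\Sigma^{-1}}_\op$. In that paper the Gaussian bound is $Cne^{-n\epsilon^4/C}$. The sub-gaussian bounds are $C\epsilon^{-13}n^{-1/6+3\vartheta}$ in (1) and $C\epsilon^{-7}n^{-1/6+3\vartheta}$ in (2), for $\vartheta<1/18$. The residual is treated there on $[1/K,K]\subset\Xi_K$. We do not revisit the applications to $\ell_q$ risks and cross-validation.
\end{remark}

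\section{Proof outline}\label{sec:outline}

\subsection{Technical tools}
We use two results from the literature. The first is the unit variance case of \cite[Theorem 1.2 and Proposition 2.2]{LR12}; see \cite{RV09} for a sharp form with i.i.d.\ entries.

\begin{theorem}\label{thm:smin}
Let $\delta>0$ and $n'\geq(1+\delta)m$. If the entries of $Z'\in\R^{m\times n'}$ are as in Assumption \ref{assump:design}, then $Z'(Z')^\top\succeq(m/C)I_m$ with probability at least $1-Ce^{-m/C}$. Here $C$ depends only on $\delta$ and the sub-gaussian bound.
\end{theorem}

The second is the zero bias identity \cite{GR97}, a consequence of Fubini's theorem. If $\E U=0$ and $\E U^2=1$, then $z\mapsto\E U\ind_{U>z}$ is a probability density. A variable $U^\circ$ with this density satisfies
\begin{align}\label{eqn:zero_bias}
\E U\psi(U)=\E\psi'(U^\circ),\qquad\E\abs{U^\circ}^p=\E\abs{U}^{p+2}/(p+1),
\end{align}
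for all $\psi\in C^1(\R)$ with bounded derivative and all $p\geq1$. In particular, $U^\circ$ is sub-gaussian if $U$ is. If $U$ is standard normal, so is $U^\circ$.

We also use textbook facts \cite{BLM13,Ver18}: sub-gaussian and Bernstein tail bounds, Gaussian integration by parts, and the Gaussian Poincar\'e inequality. Gaussian isoperimetry is used in the form
\begin{align}\label{ineq:isoperimetry}
\Prob(G\in A)\geq1/2\quad\Longrightarrow\quad\Prob\Big(\inf_{Z'\in A}\norm{G-Z'}_F\geq r\Big)\leq e^{-r^2/2},\quad r>0.
\end{align}

\subsection{Reparametrization and further notation}\label{sec:repara}
From here to the end of Section \ref{sec:comparison}, the hypotheses of one of the two theorems are in force. We fix $\mu_0\in B_n(1)$ and a vector $\xi$ with $d_\xi\leq1$, and we write $\Prob,\E$ for $\Prob^\xi,\E^\xi$.

\subsubsection*{Two linear systems}
Let $N\equiv n+m$, and split vectors of $\R^N$ as $(u,v)\in\R^n\times\R^m$. Put
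\begin{align*}
D_\eta\equiv\begin{pmatrix}I_n&0\\0&\eta I_m\end{pmatrix},\qquad
W\equiv\frac1{\sqrt n}\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix},\qquad
b\equiv\begin{pmatrix}-\mu_0\\\xi/\sqrt n\end{pmatrix}.
\end{align*}
Whenever the inverse exists, let $\hat v_\eta\equiv(XX^\top/n+\eta I_m)^{-1}Y/\sqrt n$. Then $\hat\mu_\eta=X^\top\hat v_\eta/\sqrt n$ and $\hat r_\eta=\eta\hat v_\eta$. These two relations say that
\begin{align}\label{eqn:system_data}
\hat x_\eta\equiv(\hat\mu_\eta-\mu_0,\hat v_\eta)=(D_\eta+W)^{-1}b.
\end{align}
Now fix $\eta\in\Xi_K$, abbreviate $(\gamma,\tau)\equiv(\gamma_{\eta,\ast},\tau_{\eta,\ast})$, and set
\begin{gather*}
P_1\equiv\diag(\Sigma,0),\qquad P_2\equiv\diag(0,I_m),\qquad J\equiv\diag(\Sigma^{1/2},I_m),\\
s_1^\ast\equiv\phi\tau-\eta,\qquad s_2^\ast\equiv1/\tau,\qquad q_1^\ast\equiv\phi\gamma^2-\sigma_\xi^2,\qquad q_2^\ast\equiv\gamma^2/\tau^2.
\end{gather*}
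The second system has a deterministic matrix and a Gaussian right hand side:
\begin{align}\label{eqn:system_seq}
\begin{aligned}
x_{\eta,\ast}&\equiv M_\ast^{-1}(b+\zeta),\\
M_\ast&\equiv D_\eta+s_2^\ast P_1+s_1^\ast P_2=\diag(I_n+\Sigma/\tau,\ \phi\tau I_m),\\
\zeta&\equiv n^{-1/2}\big(\sqrt{q_2^\ast}\,\Sigma^{1/2}g,\ -\sqrt{q_1^\ast}\,h\big).
\end{aligned}
\end{align}
If $x_{\eta,\ast}=(u,v)$, then $\mu_0+u=\mu_{\eta,\ast}$ and $\eta v=r_{\eta,\ast}$. By Proposition \ref{prop:fpe},
\begin{align}\label{ineq:gaussian_end}
\norm{\E x_{\eta,\ast}}\lesssim\norm{b}\lesssim1,\qquad\norm{\cov(x_{\eta,\ast})}_\op\lesssim1/n.
\end{align}

\subsubsection*{The path}
For $t\in[0,1]$ let
\begin{align}\label{def:path}
M_t\equiv tD_{\eta+1/n}+(1-t)M_\ast+\sqrt t\,W,\quad y_t\equiv b+\sqrt{1-t}\,\zeta,\quad x_t\equiv M_t^{-1}y_t.
\end{align}
Thus $x_0=x_{\eta,\ast}$ and $x_1=\hat x_{\eta+1/n}$. The shift by $1/n$ makes $M_t$ invertible for every $Z$. As $W$ is switched on, the path removes the matrix and the covariance
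\begin{align*}
S\equiv M_\ast-D_{\eta+1/n}=s_2^\ast P_1+(s_1^\ast-1/n)P_2,\qquad V\equiv\cov(\zeta)=(q_2^\ast P_1+q_1^\ast P_2)/n.
\end{align*}

\subsubsection*{The structure of $W$}
We have $W=n^{-1/2}\sum_{i\leq m,j\leq n}Z_{ij}E_{ij}$, where
\begin{align}\label{def:E}
E_{ij}\equiv\begin{pmatrix}0&-\Sigma^{1/2}e_je_i^\top\\e_ie_j^\top\Sigma^{1/2}&0\end{pmatrix},\qquad
\norm{E_{ij}(u,v)}\lesssim\abs{(\Sigma^{1/2}u)_j}+\abs{v_i}.
\end{align}
Each $E_{ij}$ is antisymmetric, has rank two, and has norm at most $\sqrt K$. Multiplying out the blocks gives, for every $B\in\R^{N\times N}$,
\begin{align}\label{eqn:self_energy}
\begin{aligned}
\mathcal S[B]&\equiv\frac1n\sum_{i,j}E_{ij}BE_{ij}^\top\\
&=\frac1n\Big\{\tr(P_2B)P_1+\tr(P_1B)P_2-P_1B^\top P_2-P_2B^\top P_1\Big\}.
\end{aligned}
\end{align}

\subsubsection*{Order parameters}
To a pair $(M,y)$ we attach $R\equiv M^{-1}$, $x\equiv Ry$, and
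\begin{gather*}
s_\ell\equiv n^{-1}\tr(P_\ell R),\qquad q_\ell\equiv\iprod{x}{P_\ell x}\qquad(\ell=1,2),\\
\Delta\equiv\Big(\frac1n+\sum_{\ell=1,2}\big\{(s_\ell-s_\ell^\ast)^2+(q_\ell-q_\ell^\ast)^2\big\}\Big)^{1/2}.
\end{gather*}
Errors will be expressed through
\begin{align*}
\omega\equiv\ind_{Z\neq G},\qquad\rho\equiv n^{-1/2}+d_\xi+\omega n^{-1/4},\qquad\nu\equiv\sup_{\eta\in\Xi_K}\norm{J\E x_{\eta,\ast}}_\infty.
\end{align*}

\subsection{Outline of the argument}
To second order, switching on $W$ has the same effect on $\E f(x_t)$ as adding $\mathcal S[R]$ to the matrix and adding noise of covariance $\mathcal S[xx^\top]$ to the right hand side. By \eqref{eqn:self_energy}, these replace the removed $S$ and $V$ up to an error governed by $\Delta$. The third order error vanishes when $Z=G$, and is otherwise governed by $\norm{Jx_t}_3^3$. We use this three times.
\begin{itemize}
\item Applied to $\Delta^2$, it gives a Gr\"onwall inequality. The fixed point equation says that $\Delta$ is small at $t=0$, so $\Delta$ stays small.
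\item Applied to a smooth version of $\norm{Jx}_3^3$, it shows that $Jx_t$ stays delocalized.
\item Applied to a smoothed indicator function, it bounds the probability that a Lipschitz function of $x_1$ is far from its predicted value.
\end{itemize}
For $Z=G$, isoperimetry turns the last bound into an exponential one. A net in $\eta$ finishes both proofs.

\section{Proof preliminaries}\label{sec:prelim}

\subsection{Proof of Proposition \ref{prop:fpe}}
In terms of the eigenvalues $\lambda_j$ of $\Sigma$, the second equation of \eqref{eqn:fpe} is
\begin{align*}
\phi=\frac1n\sum_{j=1}^n\frac{\lambda_j}{\lambda_j+\tau}+\frac\eta\tau.
\end{align*}
On $(0,\infty)$ the right side decreases strictly from a limit larger than $\phi$ to $0$. So there is a unique root $\tau$, and it does not involve $\mu_0$. Since $\phi\leq2K/\tau$, we have $\tau\leq2K^2$. If $\eta\geq1/K$, then $\tau\geq\eta/\phi\geq K^{-2}$. Otherwise $K/(K+1)\geq\phi\geq1-\tau\mathcal H_\Sigma$, so $\tau\geq1/(2K^2)$.

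The first equation is linear in $\gamma^2$:
\begin{align*}
\gamma^2\Big(\phi-\frac1n\sum_{j=1}^n\frac{\lambda_j^2}{(\lambda_j+\tau)^2}\Big)=\sigma_\xi^2+\norm{\tau(\Sigma+\tau I_n)^{-1}\Sigma^{1/2}\mu_0}^2.
\end{align*}
The bracket is at least $\phi-\phi K/(K+\tau)\gtrsim1$, and the right side lies in $[1/K,2K]$. The claims on $\gamma$ follow.\qed

\subsection{Some high probability events}

\begin{lemma}\label{lem:inverse}
Let $M=\big(\begin{smallmatrix}A&-B^\top\\B&dI_m\end{smallmatrix}\big)$, where $I_n\preceq A\preceq\kappa I_n$, $d\geq0$ and $BB^\top+dI_m\succeq I_m/\kappa$. Then $\norm{M^{-1}}_\op\leq6\kappa^3$.
\end{lemma}

\begin{proof}
Let $z=(u,v)$ be a unit vector with $\delta\equiv\norm{Mz}\leq1$. Then $\norm{u}^2+d\norm{v}^2\leq\iprod{z}{Mz}\leq\delta$. The first block of $Mz$ gives $\norm{B^\top v}\leq\kappa\norm{u}+\delta\leq2\kappa\sqrt\delta$. Hence
$1\leq\norm{u}^2+\kappa\big(\norm{B^\top v}^2+d\norm{v}^2\big)\leq6\kappa^3\delta$.
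\end{proof}

\begin{lemma}\label{lem:E0}
For a small $c_0=c_0(K)>0$, the set $\mathscr E_0\equiv\{Z:XX^\top/n+\eta_0I_m\succeq c_0I_m\}$ has probability at least $1-Ce^{-n/C}$. For $Z,Z'\in\mathscr E_0$ and $\eta,\eta'\geq\eta_0$,
\begin{align}\label{ineq:lipschitz}
\norm{\hat x_\eta(Z)}\lesssim1,\qquad\norm{\hat x_\eta(Z)-\hat x_{\eta'}(Z')}\lesssim\abs{\eta-\eta'}+\norm{Z-Z'}_F/\sqrt n.
\end{align}
\end{lemma}

\begin{proof}
The probability estimate is trivial if $\eta_0=1/K$, so let $n\geq(1+1/K)m$. If $\norm{\Sigma^{-1}}_\op\leq K$, then $XX^\top\succeq ZZ^\top/K$, and Theorem \ref{thm:smin} applies. If $Z=G$, we use $\mathcal H_\Sigma\leq K$ instead: at most $n/(2K^2)\leq m/(2K)$ eigenvalues of $\Sigma$ lie below $1/(2K^3)$. Keeping only the other eigenvectors gives $XX^\top\succeq G'(G')^\top/(2K^3)$, where $G'$ is standard Gaussian with at least $(1+1/(2K))m$ columns. Theorem \ref{thm:smin} applies again.

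On $\mathscr E_0$, Lemma \ref{lem:inverse} gives $\norm{(D_\eta+W)^{-1}}_\op\lesssim1$. Now \eqref{ineq:lipschitz} follows from \eqref{eqn:system_data} and
\begin{align*}
\hat x_\eta(Z)-\hat x_{\eta'}(Z')=(D_\eta+W)^{-1}(D_{\eta'}-D_\eta+W'-W)\,\hat x_{\eta'}(Z'),
\end{align*}
where $W'$ is built from $Z'$.
\end{proof}

If $Z=G$, let $Z^\circ\equiv Z$. Otherwise let the $Z_{ij}^\circ$ be independent of each other and of everything else, with the zero bias laws of the $Z_{ij}$. In both cases $Z_{ij}^\circ$ has the law required in \eqref{eqn:zero_bias}, and it is independent of $\zeta$ and of the other entries of $Z$. Put $\theta_{ij}\equiv\abs{Z_{ij}^\circ-Z_{ij}}$.

\begin{lemma}\label{lem:E1}
For each $\eta\in\Xi_K$ there is an event $\mathscr E_1$ of probability at least $1-Ce^{-n/C}$ on which the following hold.
\begin{enumerate}
\item $\norm{y_t}+\norm{(M_t+\alpha E_{ij})^{-1}}_\op\lesssim1$ for all $t,i,j$ and $\abs{\alpha}\leq\theta_{ij}/\sqrt n$. Moreover $\theta_{ij}\leq\sqrt n$.
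\item $\sum_{i,j}\theta_{ij}\lesssim n^2$, and $\sum_{i,j}\theta_{ij}\norm{E_{ij}z}^k\lesssim n\norm{Jz}_k^k$ for all $z\in\R^N$ and $k=2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M_t$ has the form in Lemma \ref{lem:inverse}, with $A=I_n+(1-t)\Sigma/\tau$ and
\begin{align*}
BB^\top+dI_m=t\big(XX^\top/n+(\eta+1/n)I_m\big)+(1-t)\phi\tau I_m.
\end{align*}
So $\sup_t\norm{M_t^{-1}}_\op\lesssim1$ on $\mathscr E_0$. Choose $c\in(0,1)$ such that $c\sqrt K\norm{M_t^{-1}}_\op\leq1/2$ there. Let $\mathscr E_1$ be the event that $Z\in\mathscr E_0$, $\norm{\zeta}\leq C$, $\max_{i,j}\theta_{ij}\leq c\sqrt n$, and every row and column sum of $(\theta_{ij})$ is at most $Cn$. The $\theta_{ij}$ are independent and uniformly sub-gaussian, so for large $C$ a union bound gives the probability estimate. Claim (1) follows from a Neumann series, and (2) from \eqref{def:E}.
\end{proof}

\subsection{Smoothing of Lipschitz functions}

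\begin{lemma}\label{lem:smoothing}
For every $1$-Lipschitz $\mathsf f:\R^N\to\R$ and $\delta>0$ there is a smooth $\mathsf f_\delta$ with
\begin{align*}
\abs{\mathsf f_\delta-\mathsf f}\leq2\delta,\quad\norm{\nabla\mathsf f_\delta}\leq1,\quad\norm{\nabla^2\mathsf f_\delta}_\op\leq3/\delta,\quad\norm{\nabla^3\mathsf f_\delta}_\op\leq3\sqrt N/\delta^2.
\end{align*}
\end{lemma}

\begin{proof}
Following \cite{LL86}, let
\begin{align*}
f_1(x)\equiv\inf_z\Big\{\mathsf f(z)+\frac{\norm{x-z}^2}{4\delta}\Big\},\qquad
f_2(x)\equiv\sup_z\Big\{f_1(z)-\frac{\norm{x-z}^2}{2\delta}\Big\}.
\end{align*}
Both functions are $1$-Lipschitz, with $\mathsf f-\delta\leq f_1\leq\mathsf f$ and $f_1\leq f_2\leq f_1+\delta/2$. The function $\norm{z}^2/(4\delta)-f_1(z)$ is a supremum of affine functions. Hence $\varphi(z)\equiv\norm{z}^2/(2\delta)-f_1(z)$ is $1/(2\delta)$-strongly convex, and its convex conjugate $\varphi^\ast$ has a $2\delta$-Lipschitz gradient. Since $f_2(x)=\varphi^\ast(x/\delta)-\norm{x}^2/(2\delta)$, the gradient of $f_2$ is $3/\delta$-Lipschitz.

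Let $\mathsf f_\delta(x)\equiv\E f_2(x+\delta g'/\sqrt N)$ with $g'\sim\mathcal N(0,I_N)$. The first three bounds are immediate. For the last, put two derivatives on $f_2$, whose weak Hessian is bounded by $3/\delta$, and one on the Gaussian density:
\[
\nabla^3\mathsf f_\delta(x)[z_1,z_2,z_3]=\frac{\sqrt N}{\delta}\E\Big\{\nabla^2f_2\big(x+\delta g'/\sqrt N\big)[z_1,z_2]\,\iprod{g'}{z_3}\Big\}.\qedhere
\]
\end{proof}

Convolution alone would bound the second and third derivatives by multiples of $\sqrt N/\delta$ and $N/\delta^2$. The factor $\sqrt N$ saved by the first step is what allows arbitrary Lipschitz functions below.

\section{Comparison along the path}\label{sec:comparison}

\subsection{The derivative}\label{sec:derivative}
Fix $\eta\in\Xi_K$. Let $\mathcal F(L,L')$ be the class of $f\in C^3(\R^N)$ such that, for all $x$,
\begin{align*}
\norm{\nabla f(x)}\vee\norm{\nabla^2f(x)}_\op\leq L(1+\norm{x})^3,\qquad\norm{\nabla^3f(x)}_\op\leq L'(1+\norm{x})^3.
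\end{align*}
We consider two kinds of functions $F$ of the pair $(M,y)$: either $F=f(x)$ with $f\in\mathcal F(L,L')$, or $F=\Delta^2$, in which case we set $L=1$. Let $\partial_B$ be the derivative with respect to $M$ in the direction $B$, and let $\partial_{ij}\equiv\partial_{E_{ij}}$. Define
\begin{align*}
\mathcal AF&\equiv\frac1{2n}\sum_{i,j}\partial_{ij}^2F-\partial_SF-\frac12\tr(V\nabla_y^2F),\\
\Rem F&\equiv\frac1{2n}\sum_{i,j}\big\{\partial_{ij}^2F(M_t^{ij},y_t)-\partial_{ij}^2F(M_t,y_t)\big\}.
\end{align*}
Here $M_t^{ij}\equiv M_t+\sqrt{t/n}\,(Z_{ij}^\circ-Z_{ij})E_{ij}$ is $M_t$ with $Z_{ij}$ replaced by $Z_{ij}^\circ$. In particular $\Rem F=0$ when $Z=G$. Quantities written without an argument are evaluated at $(M_t,y_t)$.

\begin{lemma}\label{lem:derivative}
The map $t\mapsto\E F$ is continuous on $[0,1]$, and for $t\in(0,1)$,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E F=\E\big\{(\mathcal AF+\Rem F)\ind_{\mathscr E_1}\big\}+\mathcal O(L/n).
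\end{align*}
\end{lemma}

\begin{proof}
For every $Z$ and $\alpha$, the symmetric part of $M_t+\alpha E_{ij}$ is $tD_{\eta+1/n}+(1-t)M_\ast\succeq I_N/(Cn)$. The inverse therefore has norm at most $Cn$. So at all points $(M_t+\alpha E_{ij},y_t)$, the function $F$ is bounded by a polynomial in $\norm{\zeta}$, and its first two derivatives are bounded by $CLn^C(1+\norm{\zeta})^C$. This gives continuity and justifies differentiating under the expectation:
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E F=\frac1{2\sqrt{tn}}\sum_{i,j}\E Z_{ij}\partial_{ij}F-\E\partial_SF-\frac{\E\iprod{\zeta}{\nabla_yF}}{2\sqrt{1-t}}.
\end{align*}
By \eqref{eqn:zero_bias}, $\E Z_{ij}\partial_{ij}F=\sqrt{t/n}\,\E\partial_{ij}^2F(M_t^{ij},y_t)$. By Gaussian integration by parts, $\E\iprod{\zeta}{\nabla_yF}=\sqrt{1-t}\,\E\tr(V\nabla_y^2F)$. Thus the derivative equals $\E(\mathcal AF+\Rem F)$. By the crude bound above and Cauchy--Schwarz, the event $\mathscr E_1^c$ contributes at most $CLn^Ce^{-n/C}\lesssim L/n$.
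\end{proof}

The next lemma is the main estimate.

\begin{lemma}\label{lem:bounds}
On $\mathscr E_1$, the following hold for all $t\in[0,1]$.
\begin{enumerate}
\item If $F=f(x)$ with $f\in\mathcal F(L,L')$, then
\begin{align*}
\abs{\mathcal AF}&\lesssim\Delta\cdot\big(\norm{\nabla f(x)}+n^{-1/2}\norm{\nabla^2f(x)}_F\big)\lesssim L\Delta,\\
\abs{\Rem F}&\lesssim n^{-1/2}\big(L+L'\norm{Jx}_3^3\big).
\end{align*}
\item If $F=\Delta^2$, then $\abs{\mathcal AF}\lesssim\Delta^2$ and $\abs{\Rem F}\lesssim n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathscr E_1$ we have $\norm{R}_\op+\norm{x}\lesssim1$. Compare \eqref{eqn:self_energy} with the definitions of $S$ and $V$. Since $\norm{P_\ell}_F\lesssim\sqrt n$ and $\Delta\geq n^{-1/2}$, we get
\begin{align}\label{ineq:matching}
\norm{S-\mathcal S[R]}_\op\lesssim\Delta,\qquad\norm{\mathcal S[xx^\top]-V}_F\lesssim n^{-1/2}\Delta.
\end{align}
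Also, by the mean value theorem,
\begin{align}\label{ineq:remainder}
\abs{\Rem F}\leq n^{-3/2}\sum_{i,j}\theta_{ij}\sup_{\abs{\alpha}\leq\theta_{ij}/\sqrt n}\bigabs{\partial_{ij}^3F(M_t+\alpha E_{ij},y_t)}.
\end{align}
All derivatives below are computed from $\partial_B^kR=k!(-RB)^kR$.

\smallskip
\noindent(\textbf{Step 1}). We bound $\mathcal AF$ for $F=f(x)$. Here $\partial_{ij}x=-RE_{ij}x$ and $\partial_Sx=-RSx$. By antisymmetry, $\partial_{ij}^2x=-2RE_{ij}RE_{ij}^\top x$. Finally $\nabla_y^2F=R^\top\nabla^2f(x)R$. The chain rule gives
\begin{align*}
\mathcal AF=\big\langle\nabla f(x),R(S-\mathcal S[R])x\big\rangle+\frac12\tr\Big(R^\top\nabla^2f(x)R\,\big(\mathcal S[xx^\top]-V\big)\Big),
\end{align*}
and the claim follows from \eqref{ineq:matching}.

\smallskip
\noindent(\textbf{Step 2}). We bound $\Rem F$ for $F=f(x)$. Take $i,j,\alpha$ as in \eqref{ineq:remainder}, and write $E\equiv E_{ij}$, $\tilde R\equiv(M_t+\alpha E)^{-1}$ and $\tilde x\equiv\tilde Ry_t$. The resolvent identity gives
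\begin{align}\label{eqn:resolvent}
\tilde x-x=-\alpha\tilde REx,\qquad\tilde RE=RE(I_N-\alpha\tilde RE).
\end{align}
By the first identity and Lemma \ref{lem:E1}-(1), the vectors $\tilde x-x$, $E\tilde x$ and $z_k\equiv k!(-\tilde RE)^k\tilde x$, $k=1,2,3$, all have norm $\lesssim\norm{Ex}$. Now
\begin{align*}
\partial_{ij}^3F(M_t+\alpha E,y_t)&=\nabla^3f(\tilde x)[z_1,z_1,z_1]+3\nabla^2f(\tilde x)[z_1,z_2]\\
&\qquad+\iprod{\nabla f(\tilde x)-\nabla f(x)}{z_3}+\iprod{\nabla f(x)}{z_3}.
\end{align*}
The first term is $\mathcal O(L'\norm{Ex}^3)$, and the next two are $\mathcal O(L\norm{Ex}^2)$. For the last, let $p\equiv R^\top\nabla f(x)/L$. This vector has norm $\lesssim1$ and does not depend on $i,j,\alpha$. By the second identity in \eqref{eqn:resolvent},
\begin{align*}
\abs{\iprod{\nabla f(x)}{z_3}}=6L\bigabs{\iprod{E^\top p}{(I_N-\alpha\tilde RE)(\tilde RE)^2\tilde x}}\lesssim L\norm{Ep}\norm{Ex}.
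\end{align*}
Therefore, by \eqref{ineq:remainder} and Lemma \ref{lem:E1}-(2),
\begin{align*}
\abs{\Rem F}&\lesssim n^{-3/2}\sum_{i,j}\theta_{ij}\Big\{L'\norm{E_{ij}x}^3+L\norm{E_{ij}x}^2+L\norm{E_{ij}p}^2\Big\}\\
&\lesssim n^{-1/2}\big(L'\norm{Jx}_3^3+L\big).
\end{align*}

\smallskip
\noindent(\textbf{Step 3}). We prove (2) term by term. The function $f(x)=(q_\ell-q_\ell^\ast)^2$ lies in $\mathcal F(C,C)$, and
\begin{align*}
\nabla f(x)=4(q_\ell-q_\ell^\ast)P_\ell x,\qquad\nabla^2f(x)=4(q_\ell-q_\ell^\ast)P_\ell+8P_\ell xx^\top P_\ell.
\end{align*}
So $\norm{\nabla f(x)}+n^{-1/2}\norm{\nabla^2f(x)}_F\lesssim\Delta$. As $\norm{Jx}_3\leq\norm{Jx}\lesssim1$, part (1) gives both bounds for this term.

It remains to treat $F=(s_\ell-s_\ell^\ast)^2$. Since $E_{ij}$ has rank two, $\abs{\partial_{ij}^ks_\ell}\lesssim1/n$ for $k=1,2,3$ at all matrices appearing in \eqref{ineq:remainder}. Hence $\abs{\partial_{ij}^3F}\lesssim1/n$ there, and $\abs{\Rem F}\lesssim n^{-1/2}$. The computation of Step 1 gives
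\begin{align*}
\mathcal AF=2(s_\ell-s_\ell^\ast)\cdot\frac1n\tr\big(P_\ell R(S-\mathcal S[R])R\big)+\frac1n\sum_{i,j}(\partial_{ij}s_\ell)^2.
\end{align*}
By \eqref{ineq:matching}, $\abs{\mathcal AF}\lesssim\Delta^2+1/n\lesssim\Delta^2$.
\end{proof}

\subsection{Smooth test functions}\label{sec:smooth}

\begin{proposition}\label{prop:smooth}
For all $\eta\in\Xi_K$ and $f\in\mathcal F(L,L')$,
\begin{align*}
\abs{\E f(x_1)-\E f(x_0)}\lesssim L\rho+\omega L'n^{-1/2}(\rho+\nu).
\end{align*}
\end{proposition}

\begin{proof}
(\textbf{Step 1}). We show that $\sup_t\E\Delta^2\lesssim\rho^2$. At $t=0$ we have $R=M_\ast^{-1}$ and $x=x_{\eta,\ast}$. The two equations in \eqref{eqn:fpe} then read $\E q_1=q_1^\ast$ and $s_1=s_1^\ast$. Directly from \eqref{eqn:system_seq}, $s_2=s_2^\ast$ and
\begin{align*}
\E q_2=\frac{\norm{\xi}^2/m+q_1^\ast}{\phi\tau^2}=q_2^\ast+\mathcal O(d_\xi).
\end{align*}
By \eqref{ineq:gaussian_end} and the Poincar\'e inequality, $\var(q_\ell)\lesssim1/n$. So $\E\Delta^2\lesssim\rho^2$ at $t=0$. Lemmas \ref{lem:derivative} and \ref{lem:bounds}-(2) give
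\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E\Delta^2\lesssim\E\Delta^2+\omega n^{-1/2}+n^{-1}\lesssim\E\Delta^2+\rho^2,
\end{align*}
and Gr\"onwall's inequality proves the claim.

\smallskip
\noindent(\textbf{Step 2}). Let $\Lambda\equiv\sup_t\E\norm{Jx_t}_3^3\ind_{\mathscr E_1}$, so that $\Lambda\lesssim1$. By Lemmas \ref{lem:derivative} and \ref{lem:bounds}-(1) and Step 1, every $f\in\mathcal F(L,L')$ satisfies
\begin{align}\label{ineq:comparison}
\sup_{t\in[0,1]}\abs{\E f(x_t)-\E f(x_0)}\lesssim L\rho+\omega L'n^{-1/2}\Lambda.
\end{align}

\smallskip
\noindent(\textbf{Step 3}). It remains to show that $\Lambda\lesssim\rho+\nu$. Let $\psi(w)\equiv(w^2+1/n)^{3/2}$. Then $\abs{\psi'(w)}\leq3\abs{w}(1+\abs{w})$, $\abs{\psi''(w)}\leq6(1+\abs{w})$ and $\abs{\psi'''(w)}\leq9$. Hence $f(x)\equiv\sum_{k\leq N}\psi((Jx)_k)$ belongs to $\mathcal F(C,C)$, and it dominates $\norm{Jx}_3^3$. Applying \eqref{ineq:comparison} to this $f$, with $\Lambda\lesssim1$ on the right side, gives $\Lambda\lesssim\E f(x_0)+\rho$. Finally, by \eqref{ineq:gaussian_end},
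\[
\E f(x_0)\lesssim\norm{J\E x_0}_3^3+n^{-1/2}\leq\nu\norm{J\E x_0}^2+n^{-1/2}\lesssim\nu+\rho.\qedhere
\]
\end{proof}

\subsection{Lipschitz test functions}
We treat the estimator and the residual together. Let $\mathsf k:\R^n\times\R^m\to\R$ be $1$-Lipschitz, and put
\begin{align*}
T_\eta(Z)\equiv\mathsf k(\hat\mu_\eta,\hat r_\eta),\qquad\bar T_\eta\equiv\E\mathsf k(\mu_{\eta,\ast},r_{\eta,\ast}).
\end{align*}
By \eqref{ineq:lipschitz}, for $Z,Z'\in\mathscr E_0$ and $\eta,\eta'\in\Xi_K$,
\begin{align}\label{ineq:T_lipschitz}
\abs{T_\eta(Z)-T_{\eta'}(Z')}\lesssim\abs{\eta-\eta'}+\norm{Z-Z'}_F/\sqrt n.
\end{align}
For $\epsilon\in(0,1]$, define
\begin{align*}
A_\eta(\epsilon)\equiv\big\{Z\in\mathscr E_0:\abs{T_\eta(Z)-\bar T_\eta}<\epsilon\big\},\qquad
\pi(\epsilon)\equiv\sup_{\eta\in\Xi_K}\Prob\big(Z\notin A_\eta(\epsilon)\big).
\end{align*}

\begin{proposition}\label{prop:lipschitz}
The following hold for all $\epsilon\in(0,1]$.
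\begin{enumerate}
\item $\pi(\epsilon)\lesssim\epsilon^{-2}\rho+\omega\epsilon^{-3}(\rho+\nu)$.
\item For some $C_1=C_1(K)\geq2$, $\Prob\big(\sup_{\eta\in\Xi_K}\abs{T_\eta-\bar T_\eta}\geq C_1\epsilon\big)\leq C_1\epsilon^{-1}\pi(\epsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1). Fix $\eta$. The function $\mathsf f(u,v)\equiv\mathsf k(\mu_0+u,\eta v)$ is $K$-Lipschitz, and $\bar T_\eta=\E\mathsf f(x_0)$. On $\mathscr E_0$ we have $T_\eta=\mathsf f(\hat x_\eta)$, so $\abs{T_\eta-\mathsf f(x_1)}\leq C/n$ by \eqref{ineq:lipschitz}. We may assume $C/n\leq\epsilon/2$, since otherwise $\epsilon^{-2}\rho\gtrsim1$.

Apply Lemma \ref{lem:smoothing} to $\mathsf f/K$ with $\delta=\epsilon/(16K)$, and multiply by $K$. This gives a smooth $\tilde{\mathsf f}$ with $\abs{\tilde{\mathsf f}-\mathsf f}\leq\epsilon/8$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals $1$ outside $(-3/8,3/8)$. Let $f\equiv\chi\big((\tilde{\mathsf f}-\bar T_\eta)/\epsilon\big)$. Then
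\begin{align*}
f\in\mathcal F\big(C\epsilon^{-2},C\sqrt n\,\epsilon^{-3}\big),\qquad
\ind_{\abs{\mathsf f-\bar T_\eta}\geq\epsilon/2}\leq f\leq\ind_{\abs{\mathsf f-\bar T_\eta}\geq\epsilon/8}.
\end{align*}
By \eqref{ineq:gaussian_end} and the Chebyshev and Poincar\'e inequalities, $\E f(x_0)\lesssim1/(n\epsilon^2)$. Since $\Prob(Z\notin A_\eta(\epsilon))\leq\Prob(Z\notin\mathscr E_0)+\E f(x_1)$, the claim follows from Proposition \ref{prop:smooth}.

\smallskip
\noindent(2). We may assume $\pi(\epsilon)<1/2$. Then any two of the sets $A_\eta(\epsilon)$ intersect. Evaluating \eqref{ineq:T_lipschitz} at a common point shows that $\abs{\bar T_\eta-\bar T_{\eta'}}\lesssim\epsilon$ whenever $\abs{\eta-\eta'}\leq\epsilon$. Take an $\epsilon$-net of $\Xi_K$ with at most $2K/\epsilon$ points. With probability at least $1-2K\epsilon^{-1}\pi(\epsilon)$, the matrix $Z$ lies in $A_{\eta'}(\epsilon)$ for every $\eta'$ in the net. On this event \eqref{ineq:T_lipschitz} gives $\sup_\eta\abs{T_\eta-\bar T_\eta}\lesssim\epsilon$.
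\end{proof}

\section{Gaussian designs: Proof of Theorem \ref{thm:gaussian}}\label{sec:gaussian}

We now restore the superscript $\xi$. Here $\omega=0$ and $\rho=n^{-1/2}+d_\xi$. Let $\epsilon'\equiv\epsilon/(2C_1)$. By Proposition \ref{prop:lipschitz}-(1), there is $C_2\geq1$ such that $\pi(\epsilon')\leq1/2$ whenever
\begin{align}\label{cond:gaussian}
n\epsilon^4\geq C_2,\qquad d_\xi\leq\epsilon^2/C_2.
\end{align}
The theorem is trivial for $n\epsilon^4<C_2$ if its constant $C$ is large, so assume \eqref{cond:gaussian}.

Each $A_\eta(\epsilon')$ then has probability at least $1/2$. By \eqref{ineq:T_lipschitz}, every matrix in $\mathscr E_0\setminus A_\eta(2\epsilon')$ is at Frobenius distance at least $\epsilon\sqrt n/C$ from $A_\eta(\epsilon')$. So \eqref{ineq:isoperimetry} and Lemma \ref{lem:E0} give $\pi(2\epsilon')\leq Ce^{-n\epsilon^2/C}$. By Proposition \ref{prop:lipschitz}-(2) and $\epsilon^{-1}\leq n\epsilon^2$,
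\begin{align*}
\Prob^\xi\Big(\sup_{\eta\in\Xi_K}\abs{T_\eta-\bar T_\eta}\geq\epsilon\Big)\leq C\epsilon^{-1}e^{-n\epsilon^2/C}\leq C'e^{-n\epsilon^2/C'}.
\end{align*}
The choice $\mathsf k(\mu,r)=\mathsf h(r)$ proves (2). For (1), choose $\mathsf k(\mu,r)=\mathsf g(\mu)$, so that $\bar T_\eta=\E\mathsf g(\mu_{\eta,\ast})$ does not depend on $\xi$. Integrate over $\xi$, and use Bernstein's inequality in the form $\Prob(d_\xi>\epsilon^2/C_2)\leq2e^{-n\epsilon^4/C}$.\qed

\section{Universality: Proof of Theorem \ref{thm:universality}}\label{sec:universality}

Constants may now depend on $\vartheta$ and $C_0$ as well.

\smallskip
\noindent(\textbf{Step 1}). We prove \eqref{ineq:volume}. The bound for $\mathcal E_\vartheta$ follows from a union bound over the coordinates of $\xi$ and Bernstein's inequality. For $\mathcal U_\vartheta$, note that
\begin{align*}
\Sigma^{1/2}(\E\mu_{\eta,\ast}-\mu_0)=-Q(\tau_{\eta,\ast})\mu_0,\qquad Q(\tau)\equiv\tau\Sigma^{1/2}(\Sigma+\tau I_n)^{-1}.
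\end{align*}
In particular $\mathcal U_\vartheta$ is closed. By Proposition \ref{prop:fpe}, all $\tau_{\eta,\ast}$ lie in an interval $[1/C,C]$, on which $Q$ is bounded and Lipschitz in operator norm. So there is a grid of $\mathcal O(\sqrt n)$ values of $\tau$ such that each $Q(\tau_{\eta,\ast})$ is within $n^{-1/2}/2$ of $Q$ at a grid point. If $\mu_0$ is uniform on $B_n(1)$ and $z$ is a unit vector, then $\Prob(\abs{\iprod{z}{\mu_0}}\geq r)\leq2e^{-nr^2/2}$. A union bound over the grid and the $n$ rows of $Q$ gives
\begin{align*}
\Prob(\mu_0\notin\mathcal U_\vartheta)\leq Cn^{3/2}e^{-n^{2\vartheta}/C}\leq C'e^{-n^{2\vartheta}/C'}.
\end{align*}

\smallskip
\noindent(\textbf{Step 2}). Let $\mu_0\in\mathcal U_\vartheta$ and $\xi\in\mathcal E_\vartheta$. We may assume $n\geq C_0^4$, so that $d_\xi\leq1$. By \eqref{eqn:system_seq},
\begin{align*}
J\E^\xi x_{\eta,\ast}=\Big(\Sigma^{1/2}(\E\mu_{\eta,\ast}-\mu_0),\ \frac{\xi}{\phi\tau_{\eta,\ast}\sqrt n}\Big).
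\end{align*}
Since $\vartheta\leq1/4$, the definitions of the two sets give $\rho+\nu\lesssim n^{-1/4}$. The two parts of Proposition \ref{prop:lipschitz}, applied with $\epsilon/C_1$, now yield
\begin{align*}
\Prob^\xi\Big(\sup_{\eta\in\Xi_K}\abs{T_\eta-\bar T_\eta}\geq\epsilon\Big)\lesssim\epsilon^{-4}n^{-1/4}.
\end{align*}
The choice $\mathsf k(\mu,r)=\mathsf h(r)$ proves (2). The choice $\mathsf k(\mu,r)=\mathsf g(\mu)$ proves (1) after integrating over $\xi$, because $\Prob(\xi\notin\mathcal E_\vartheta)\lesssim n^{-1/4}$ by Step 1.\qed

\end{document}
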